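# A Short Proof of the Null Limit Law for a Distance-Based ICA Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Basu (2025) estimates the unmixing matrix in Independent Component Analysis (ICA) by minimizing $\rho_w$, a weighted squared distance between a joint empirical distribution function and the product of its marginals. The main theorem of that thesis concerns the limit law of $n\rho_w$ at the true unmixing matrix, for IID observations of two independent sources and a nonnegative, integrable product weight.

We give a short, self-contained proof under these assumptions. A Gaussian average turns the Laplace transform of the leading term into the characteristic function of a sum of real IID variables. The one-dimensional central limit theorem then gives the limit. No theory of degenerate U-statistics, multivariate central limit theorem or tightness estimate is needed.

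The printed theorem requires a correction of centering. The limit of $n\rho_w$ is $\sum\lambda_{1k}\lambda_{2l}Z_{kl}^2$, while the printed series $\sum\lambda_{1k}\lambda_{2l}(Z_{kl}^2-1)$ is the limit for the associated U-statistic. We prove both statements. The same argument gives a weighted chi-square limit for any fixed number of independent sources and any finite weight measure.

## 1 Introduction

The statistic $\rho_w$ measures how far a proposed unmixing is from producing independent coordinates. Its law at the true unmixing matrix therefore tells us how large it can be through sampling error alone. In this section we describe the setting, explain the correction, and compare the existing proofs with the one given here.

### 1.1 The Model and the Statistic

The observations are $\mathbf Y_i=\mathbf A\mathbf X_i$, $i=1,\dots,n$, with $\mathbf A$ nonsingular. The true unmixing matrix $\mathbf B=\mathbf A^{-1}$ returns the sources $\mathbf B\mathbf Y_i=\mathbf X_i=(U_i,V_i)$. Let $F_n$ be their empirical distribution function, and let $F_n^\perp$ be the product of its marginals. The statistic is

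$$
\rho_w=\int_{\mathbb R^2}\big[F_n(s,t)-F_n^\perp(s,t)\big]^2\,w_1(s)w_2(t)\,\mathrm ds\,\mathrm dt. \tag{1}
$$

### 1.2 Assumptions and Notation

Throughout Section 2 we assume the following.

- **(A1)** The $\mathbf X_i$ are IID copies of $\mathbf X=(U,V)$, where $U$ and $V$ are independent with arbitrary distribution functions $F_1$ and $F_2$.
- **(A2)** The weights $w_1,w_2$ are nonnegative and integrable.

Write $\mathrm d\mu_j=w_j(s)\,\mathrm ds$ and $\mu=\mu_1\times\mu_2$, so that $\rho_w=\|F_n-F_n^\perp\|^2$ in $L^2(\mu)$. We use only that $\mu_1,\mu_2$ are finite Borel measures. Put $(f\otimes g)(s,t)=f(s)g(t)$, and define

$$
\xi_u(s)=\mathbb 1\{u\le s\}-F_1(s),\qquad \eta_v(t)=\mathbb 1\{v\le t\}-F_2(t),
$$

$$
\alpha(u,u')=\langle\xi_u,\xi_{u'}\rangle_{L^2(\mu_1)},\qquad \beta(v,v')=\langle\eta_v,\eta_{v'}\rangle_{L^2(\mu_2)}.
$$

These are the kernels in equation (39) of the thesis. Indeed, with $W_j(x)=\mu_j([x,\infty))$, multiplying out gives

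$$
\alpha(u,u')=W_1(u\vee u')-\mathbb EW_1(u\vee U)-\mathbb EW_1(u'\vee U)+\mathbb EW_1(U_1\vee U_2),
$$

and likewise for $\beta$. As in equation (40) there, $\lambda_{1k}$ and $\lambda_{2l}$ denote the eigenvalues, with multiplicity, of the integral operators with kernels $\alpha$ on $L^2(F_1)$ and $\beta$ on $L^2(F_2)$. Zeros may be added to or removed from these lists. Finally, set

$$
\tau_j=\int F_j(1-F_j)\,\mathrm d\mu_j,\qquad \tau=\tau_1\tau_2.
$$

Thus $\mathbb E\|\xi_U\|^2=\tau_1$ and $\mathbb E\|\eta_V\|^2=\tau_2$. The letters $Z_m$ and $Z_{kl}$ always denote independent standard Gaussian variables.

### 1.3 The Centering of the Limit

Theorem 2.3.1 of Basu (2025) states that $n\rho_w$ converges in distribution to

$$
\sum_{k,l}\lambda_{1k}\lambda_{2l}\,(Z_{kl}^2-1). \tag{2}
$$

This cannot hold literally when $\tau>0$. The series (2) then has mean zero and positive variance, so it is negative with positive probability, whereas $\rho_w\ge0$. For example, uniform sources and unit weights on $[0,1]$ give $\tau=1/36$.

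The discrepancy comes from the terms of $\rho_w$ with a repeated index, which contribute $\tau$ to the limit of $n\rho_w$. We prove that (2) is the limit once these terms are deleted, or once $\tau$ is subtracted. No hypothesis is added.

### 1.4 Established Proofs

The corrected law is of a classical type, going back to Hoeffding (1948) and Blum, Kiefer, and Rosenblatt (1961). There are three usual routes to such laws.

#### 1.4.1 Degenerate U- and V-statistics

One computes the projections of the kernel and applies the limit theorem for degenerate kernels (Serfling, 1980, Section 5.5.2). That theorem is proved by truncating an eigenfunction expansion, applying the multivariate central limit theorem, and bounding the remainder uniformly in $n$. This is the route of Basu (2025), and of Lyons (2013, Theorem 2.7) for distance covariance. Edelmann (2026, Theorem 2.1) gives both the centered and the uncentered limits for generalized distance covariance.

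#### 1.4.2 Empirical Processes

One proves weak convergence of the process $\sqrt n(F_n-F_n^\perp)$ and then applies the quadratic functional. See Blum et al. (1961), and Medovikov (2013) for weighted copula statistics. Most of the work lies in the functional limit theorem.

#### 1.4.3 Hilbert Space Methods

The shortest route known to us regards the statistic as the squared norm of an empirical cross-covariance, as in Lyons (2013, Proposition 3.7), and applies a central limit theorem in Hilbert space. Diz-Castro, Febrero-Bande, and González-Manteiga (2026, Theorem 2) do this for kernel statistics, including dependent data.

Closest in purpose to this paper is the work of Fernández and Rivera (2022), who set out to remove U-statistic expansions from the analysis of kernel tests. Their Theorem 1 combines finite-dimensional Gaussian limits with a uniform tail condition, using the approximation theorem of Billingsley (1999, Theorem 3.2).

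### 1.5 Proposed Approach

We keep the standard centering and Parseval steps of the Hilbert space route and replace its limit theorem. The replacement rests on the identity

$$
\exp\Big(-\frac12\sum_{m\le M}c_m^2\Big)=\mathbb E\exp\Big(\mathrm i\sum_{m\le M}c_mZ_m\Big),\qquad c_m\in\mathbb R. \tag{3}
$$

When the $c_m$ are normalized sample sums, the exponent on the right is, for fixed $Z$, a single sum of real IID terms. *The variance of one term is itself the weighted chi-square series we are looking for.* Hence only a scalar limit is needed, and all integrands have modulus at most one.

**Table 1.1:** Ingredients of the proofs when written out in full.

| Step | V-statistic route | Hilbert space route | This paper |
|---|---|---|---|
| Reduction | Hoeffding projections | centering | centering |
| Central limit theorem | multivariate | multivariate | one-dimensional |
| Tail bound uniform in $n$ | needed | needed | none |
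| Passage to the full series | exchange of two weak limits | exchange of two weak limits | bounded convergence at fixed $n$ |

Identity (3) is the classical Hubbard–Stratonovich linearization (Stratonovich, 1957; Hubbard, 1959). Gaussian averages of characteristic functionals appear in compactness criteria in Hilbert space (Parthasarathy, 1967, Chapter VI). Hsu, Kakade, and Zhang (2012) use the real version of (3) to bound the tails of quadratic forms. We claim neither the device nor the limit law as new. The contribution is the resulting proof, which we have not seen in the literature on these statistics.

### Organization of this paper

**Section 2** treats two sources, with its theorems numbered to match their counterparts in the thesis. The whole proof of the limit of $n\rho_w$ consists of the two lemmas in Section 2.1 and the proof of Theorem 2.3.1(i). Section 2.2 is needed only for the U-statistic formulation. **Section 3** treats $d$ sources, and **Section 4** discusses the scope of the argument. **Appendix A** records the standard facts used.

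## 2 Analysis of the Statistic $\rho_w$

We begin with a limit law for sums of squares and a choice of coordinates to which it applies. We then give the U-statistic representation and derive the asymptotic distribution.

### 2.1 Preliminaries

For IID observations $\mathbf X_i$ with law $P$, write $S_n(f)=n^{-1/2}\sum_{i=1}^nf(\mathbf X_i)$.

**Lemma 2.1.1.** *Let $(\psi_m)$ be a finite or countable orthogonal family of real, mean-zero functions in $L^2(P)$, whose variances $\nu_m$ have a finite sum. Then*

$$
T_n:=\sum_mS_n(\psi_m)^2\ \xrightarrow{d}\ Q:=\sum_m\nu_mZ_m^2.
$$

*Proof.* Both $T_n$ and $Q$ have mean $\sum\nu_m$, so both are finite almost surely. Take $Z=(Z_m)$ independent of the sample, and fix $\theta\in\mathbb R$. For nonrandom $f\in L^2(P)$, put $\chi_n(f)=\mathbb Ee^{\mathrm i\theta S_n(f)}$. Then $|\chi_n|\le1$, and $\chi_n$ is continuous on $L^2(P)$ because $|e^{\mathrm ia}-e^{\mathrm ib}|\le|a-b|$.

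Average $\exp\big(\mathrm i\theta\sum_{m\le M}Z_mS_n(\psi_m)\big)$ in two ways: first over $Z$, using (3), or first over the sample. This gives

$$
\mathbb E\exp\Big(-\frac{\theta^2}2\sum_{m\le M}S_n(\psi_m)^2\Big)=\mathbb E_Z\,\chi_n\Big(\sum_{m\le M}Z_m\psi_m\Big).
$$

For each $Z$ with $Q<\infty$, the orthogonal series $f_Z=\sum_mZ_m\psi_m$ converges in $L^2(P)$, and its sum has mean zero and variance $Q$. Letting $M\to\infty$ with $n$ fixed, bounded convergence yields the exact identity

$$
\mathbb Ee^{-\theta^2T_n/2}=\mathbb E_Z\,\chi_n(f_Z). \tag{4}
$$

For each such $Z$, the one-dimensional central limit theorem (Result A.1) gives $\chi_n(f_Z)\to e^{-\theta^2Q/2}$. By bounded convergence again, (4) tends to $\mathbb Ee^{-\theta^2Q/2}$. So the Laplace transforms converge, and $T_n\xrightarrow{d}Q$ by Result A.2. ■

The second lemma is the usual principal component decomposition.

**Lemma 2.1.2.** *Let $\mathbf X$ be a random vector with law $P$, and let $\kappa$ be a finite Borel measure on a Euclidean space. Let $\zeta_x(y)$ be bounded and jointly measurable, with $\mathbb E\zeta_{\mathbf X}(y)=0$ for every $y$. Then $L^2(\kappa)$ has an orthonormal basis $(e_m)$ for which the functions $\psi_m(x)=\langle\zeta_x,e_m\rangle$ have mean zero and are orthogonal in $L^2(P)$.*

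*Their variances sum to $\mathbb E\|\zeta_{\mathbf X}\|^2$. The nonzero variances are the nonzero eigenvalues, with multiplicity, of the kernel $\langle\zeta_x,\zeta_{x'}\rangle$ on $L^2(P)$.*

*Proof.* Define $R:L^2(\kappa)\to L^2(P)$ by $(Re)(x)=\langle\zeta_x,e\rangle$. By Result A.3, $R$ is compact and there is an orthonormal basis with $R^*Re_m=\nu_me_m$. The functions $\psi_m=Re_m$ have mean zero by Fubini's theorem, and

$$
\langle\psi_m,\psi_{m'}\rangle=\langle R^*Re_m,e_{m'}\rangle=\nu_m\mathbb 1\{m=m'\}.
$$

Parseval's identity gives $\sum\nu_m=\mathbb E\|\zeta_{\mathbf X}\|^2$. Finally, $RR^*$ has kernel $\langle\zeta_x,\zeta_{x'}\rangle$. For $\nu\ne0$, $R$ maps the $\nu$-eigenspace of $R^*R$ bijectively onto that of $RR^*$, with inverse $\nu^{-1}R^*$. ■

### 2.2 The U-statistic Representation

Following the use of differences of indicators in Hoeffding (1948), for points $x_i=(u_i,v_i)$ define

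$$
g_{ij}=g(x_i,x_j)=\tfrac12(\xi_{u_i}-\xi_{u_j})\otimes(\eta_{v_i}-\eta_{v_j}),
$$

$$
\phi(x_1,x_2,x_3,x_4)=\tfrac13\big[\langle g_{12},g_{34}\rangle+\langle g_{13},g_{24}\rangle+\langle g_{14},g_{23}\rangle\big].
$$

The kernel $\phi$ is bounded and symmetric. It does not depend on $F_1$ or $F_2$, which cancel in the differences. For $n\ge4$, let $\mathcal U_n$ be the corresponding U-statistic, that is, the average of $\phi(\mathbf X_i,\mathbf X_j,\mathbf X_k,\mathbf X_l)$ over distinct indices.

**Theorem 2.2.1.** *Under (A1) and (A2), $\rho_w$ is the V-statistic*

$$
\rho_w=n^{-4}\sum_{i,j,k,l}\phi(\mathbf X_i,\mathbf X_j,\mathbf X_k,\mathbf X_l). \tag{5}
$$

*Its kernel is first-order degenerate. More precisely, for all $x_1,x_2$,*

$$
\mathbb E\phi(x_1,\mathbf X_2,\mathbf X_3,\mathbf X_4)=0,\qquad 6\,\mathbb E\phi(x_1,x_2,\mathbf X_3,\mathbf X_4)=\alpha(u_1,u_2)\beta(v_1,v_2). \tag{6}
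$$

*Moreover, $n(\rho_w-\mathcal U_n)\to\tau$ in probability.*

*Proof.* The value $(F_n-F_n^\perp)(s,t)$ is the sample covariance, with divisor $n$, of the indicators $\mathbb 1\{U_i\le s\}$ and $\mathbb 1\{V_i\le t\}$. Hence $F_n-F_n^\perp=n^{-2}\sum_{i,j}g(\mathbf X_i,\mathbf X_j)$. Taking squared norms gives (5).

Since $U$ and $V$ are independent, $\mathbb Eg(x,\mathbf X)=\frac12\xi_u\otimes\eta_v$ for $x=(u,v)$, and $\mathbb Eg(\mathbf X_1,\mathbf X_2)=0$. With only $x_1$ fixed, each inner product in $\phi$ has two independent factors, one of which has mean zero. With $x_1,x_2$ fixed, the first inner product has mean zero and each of the others has mean $\frac14\alpha(u_1,u_2)\beta(v_1,v_2)$. This proves (6).

Now sort the terms of (5) by their number of distinct indices. With $(n)_r=n(n-1)\cdots(n-r+1)$,

$$
n^4\rho_w=(n)_4\,\mathcal U_n+6\,(n)_3\,\mathcal U_n'+O(n^2),
$$

where $\mathcal U_n'$ is the average of $\phi(\mathbf X_i,\mathbf X_i,\mathbf X_j,\mathbf X_k)$ over distinct $i,j,k$. By (6), $\mathbb E\mathcal U_n=0$ and $\mathbb E\mathcal U_n'=\tau/6$. Both averages have variance $O(1/n)$, because their terms are bounded and only a fraction $O(1/n)$ of pairs of terms share an index. Since $(n)_4-n^4=O(n^3)$,

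$$
n(\rho_w-\mathcal U_n)=O(1)\,\mathcal U_n+(6+o(1))\,\mathcal U_n'+O(1/n)\longrightarrow\tau
$$

in probability. ■

**Note.** Put $p_{ij}=W_1(u_i\vee u_j)$ and $q_{ij}=W_2(v_i\vee v_j)$. Then

$$
\langle g_{12},g_{34}\rangle=\tfrac14(p_{13}-p_{14}-p_{23}+p_{24})(q_{13}-q_{14}-q_{23}+q_{24}).
$$

So $\phi$ is the symmetrization of $p_{12}q_{12}+p_{12}q_{34}-2p_{12}q_{13}$, which is the kernel of the decomposition $S_1+S_2-2S_3$ in the thesis.

### 2.3 The Asymptotic Distribution

**Theorem 2.3.1.** *Under (A1) and (A2), the eigenvalues are nonnegative, $\sum_{k,l}\lambda_{1k}\lambda_{2l}=\tau$, and the following hold.*

*(i) The statistic satisfies*

$$
n\rho_w\ \xrightarrow{d}\ \sum_{k,l}\lambda_{1k}\lambda_{2l}\,Z_{kl}^2.
$$

*(ii) Both $n\rho_w-\tau$ and $n\,\mathcal U_n$ converge in distribution to*

$$
\sum_{k,l}\lambda_{1k}\lambda_{2l}\,(Z_{kl}^2-1).
$$

*Proof.* (i) A sample covariance is unchanged when constants are subtracted from the two variables. Therefore

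$$
\sqrt n\,(F_n-F_n^\perp)=G_n-\sqrt n\;\bar\xi\otimes\bar\eta,\qquad G_n=n^{-1/2}\sum_{i=1}^n\xi_{U_i}\otimes\eta_{V_i},
$$

where $\bar\xi$ and $\bar\eta$ are the sample means of the $\xi_{U_i}$ and the $\eta_{V_i}$. These two means are independent, so the triangle inequality gives

$$
\mathbb E\big(\sqrt{n\rho_w}-\|G_n\|\big)^2\le n\,\mathbb E\|\bar\xi\|^2\,\mathbb E\|\bar\eta\|^2=n\cdot\frac{\tau_1}n\cdot\frac{\tau_2}n\longrightarrow0. \tag{7}
$$

Apply Lemma 2.1.2 to $\xi$ and to $\eta$. It gives bases $(e_k)$ and $(e_l')$, with coordinates $a_k(u)=\langle\xi_u,e_k\rangle$ and $b_l(v)=\langle\eta_v,e_l'\rangle$. Their variances are $\lambda_{1k}$ and $\lambda_{2l}$, which sum to $\tau_1$ and $\tau_2$. By Parseval's identity in the basis $(e_k\otimes e_l')$ of $L^2(\mu)$,

$$
\|G_n\|^2=\sum_{k,l}S_n(a_k\otimes b_l)^2.
$$

As $U$ and $V$ are independent, the functions $a_k\otimes b_l$ have mean zero and are orthogonal, with variances $\lambda_{1k}\lambda_{2l}$ summing to $\tau$. Lemma 2.1.1 now gives

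$$
\|G_n\|^2\ \xrightarrow{d}\ \sum_{k,l}\lambda_{1k}\lambda_{2l}Z_{kl}^2.
$$

By (7) and Slutsky's lemma, applied to the square roots, $n\rho_w$ has the same limit.

(ii) Subtract $\tau=\sum\lambda_{1k}\lambda_{2l}$ from both sides of (i). The claim for $n\,\mathcal U_n$ then follows from the last assertion of Theorem 2.2.1. ■

## 3 The General Case

The thesis confines its limit theorem to two sources because the projections become cumbersome in higher dimensions. The proof of Theorem 2.3.1(i) uses no projections, so only its centering step has to change. Limit laws in higher dimensions also go back to Blum et al. (1961).

### 3.1 Several Sources and Arbitrary Finite Weights

Fix $d\ge2$, and let $F_1,\dots,F_d$ be the distribution functions of the sources. For $x,y\in\mathbb R^d$, define

$$
\zeta_x(y)=\mathbb 1\{x\le y\}-\prod_jF_j(y_j)-\sum_j\big[\mathbb 1\{x_j\le y_j\}-F_j(y_j)\big]\prod_{k\ne j}F_k(y_k).
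$$

For $d=2$ this is $\xi_{x_1}\otimes\eta_{x_2}$.

**Theorem 3.1.1.** *Let the $\mathbf X_i$ be IID in $\mathbb R^d$, with law $P$ and independent coordinates. Let $\mu$ be any finite Borel measure on $\mathbb R^d$. Then*

$$
n\int(F_n-F_n^\perp)^2\,\mathrm d\mu\ \xrightarrow{d}\ \sum_m\nu_mZ_m^2,
$$

*where the $\nu_m$ are the eigenvalues of the kernel $\langle\zeta_x,\zeta_{x'}\rangle_{L^2(\mu)}$ on $L^2(P)$.*

*Proof.* Write the $j$th empirical marginal at $y_j$ as $F_j(y_j)+\delta_j$. The $\delta_j$ are independent, with $\mathbb E\delta_j^2\le1/n$. Expanding $F_n^\perp=\prod_j(F_j+\delta_j)$ gives

$$
\sqrt n\,(F_n-F_n^\perp)=G_n-\sqrt n\,r_n,\qquad G_n=n^{-1/2}\sum_i\zeta_{\mathbf X_i}.
$$

Here $r_n$ is a sum of fewer than $2^d$ products, each containing at least two of the $\delta_j$. Thus $\mathbb E\|\sqrt n\,r_n\|^2\le4^d\mu(\mathbb R^d)/n\to0$.

The function $\zeta$ is bounded, and $\mathbb E\zeta_{\mathbf X}(y)=0$ by independence. In the basis of Lemma 2.1.2 we have $\|G_n\|^2=\sum_mS_n(\psi_m)^2$. Lemma 2.1.1 and Slutsky's lemma finish the proof as before. ■

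## 4 Concluding Remarks

### 4.1 Limitations

Like the limit theorem of the thesis, our results concern the true unmixing matrix and a nonrandom weight. They do not cover an estimated matrix or weights computed from the ranks. Lemma 2.1.1 requires a sum of squares with summable variances. That is automatic for $\rho_w$, but the lemma does not replace the general theory of degenerate kernels, whose eigenvalues may be negative or not summable.

### 4.2 Conclusion

After one centering step, $n\rho_w$ is asymptotically a sum of squares of uncorrelated sample sums. Identity (4) expresses the Laplace transform of that sum as an average of scalar characteristic functions. The Gaussian variables introduced to form this average are the ones that appear in the limit.

## Appendix A: Supplemental Results

Besides Fubini's theorem, dominated convergence, the continuous mapping theorem and Slutsky's lemma, we use the following textbook facts. The two probabilistic ones are short enough to prove here.

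**Result A.1 (One-dimensional central limit theorem).** *If $f(\mathbf X)$ has mean zero and variance $\sigma^2\in[0,\infty)$, then $\mathbb Ee^{\mathrm i\theta S_n(f)}\to e^{-\theta^2\sigma^2/2}$ for every real $\theta$.*

*Proof.* Taylor's formula and dominated convergence give $\mathbb Ee^{\mathrm i\theta f(\mathbf X)/\sqrt n}=1-\theta^2\sigma^2/(2n)+o(1/n)$. Take the $n$th power. ■

**Result A.2 (Laplace transforms).** *Let $T_n$ and $Q$ take values in $[0,\infty)$. If $\mathbb Ee^{-sT_n}\to\mathbb Ee^{-sQ}$ for every $s\ge0$, then $T_n\xrightarrow{d}Q$.*

*Proof.* By the Weierstrass theorem, each continuous, compactly supported function $h(t)$ on $[0,\infty)$ is a uniform limit of polynomials in $e^{-t}$. Hence $\mathbb Eh(T_n)\to\mathbb Eh(Q)$. Since the limit is a probability law, this is convergence in distribution. ■

**Result A.3 (Hilbert space facts).** *For finite Borel measures on Euclidean spaces, the $L^2$ spaces are separable, and an integral operator with a square-integrable kernel is compact. A compact self-adjoint operator on such a space has an orthonormal basis of eigenvectors. The products of the members of orthonormal bases of $L^2(\mu_1)$ and $L^2(\mu_2)$ form an orthonormal basis of $L^2(\mu_1\times\mu_2)$.*

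See Reed and Simon (1980, Chapters II and VI).
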